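# Efficient Estimation in the Proportional Mean Residual Life Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wellner (2017) list efficient estimation in the proportional mean residual life model as unresolved. We find the information bound for the regression parameter and the baseline function under covariate-dependent right censoring, and we construct estimators that attain it. The lifetime density need not be smooth. When the regression parameter is nonzero, neither a finite variance nor long follow-up is needed, so life expectancy is estimable at rate $n^{-1/2}$ from a study of any positive duration. Restricting the perturbations of the tail gives a second bound, which is also attained. For two complete samples it is attained by a weighted ratio of empirical mean residual life functions, as calculations of Oakes and Dasu suggested. For exponential samples the two bounds differ exactly when one mean is more than twice the other.

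## 1. Introduction and summary

Let $(X_i,\Delta_i,Z_i)$, $i\le n$, be independent copies of $(X,\Delta,Z)$, where $X=T\wedge C$ and $\Delta=1\{T\le C\}$. The lifetime $T$ and the censoring time $C\in(0,\infty]$ are independent given $Z$. The covariate $Z$ lies in a bounded set $\mathcal Z\subset\mathbb R^d$ and has a nonsingular covariance matrix. The *proportional mean residual life model* states that
$$E(T-t\mid T>t,Z=z)=e(t)\exp(\theta^Tz),\qquad 0\le t<\omega\le\infty .$$
With $w(z)=w_\theta(z)=\exp(-\theta^Tz)$, the conditional hazard is
$$\lambda(t,z)=\{e'(t)+w(z)\}/e(t).$$
The model consists of all $(\theta,e)$ such that $e$ is positive and locally absolutely continuous on $[0,\omega)$, $\lambda\ge0$, and $1/e$ and each $\lambda(\cdot,z)$ have infinite integral over $[0,\omega)$. Put $m=e(0)$ and $\beta=(\theta,m)$. Throughout, the true parameter is an interior point in the following sense.

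**Condition 1.** For some $c>0$, $e'(t)+w(z)\ge c$ for almost all $t<\omega$ and all $z\in\mathcal Z$.

Every mean residual life function has slope at least $-1$. Condition 1 keeps the slopes away from that extreme.

Hall and Wellner (2017, Section 7.4) observe that the available estimators of $\theta$ appear to be inefficient. They report that calculations of Oakes and Dasu (2003) point to weighted ratio estimators in the two-sample case, and they leave the question of efficiency open.

The answer depends on a boundary condition at the end of follow-up. In Section 2 we obtain two information matrices for $\beta$. The first, $J_a$, applies to the whole model. It is computed from a Riccati equation, and it is nonsingular whenever $\theta\ne0$, whatever the censoring. The second, $J_b\ge J_a$, applies when follow-up is complete and perturbations may not hide part of the mean in the far tail.

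Our main results, Theorems 3.1 and 4.1, give explicit estimators of $\theta$ and $e$ that attain these bounds. They use no estimate of a density, a hazard rate or the censoring law. In Section 5 we show that weighted ratio estimators attain the second bound. The examples in Section 6 show that negative weights can be necessary, and that the ratio of sample means can have efficiency arbitrarily near zero.

Earlier work is as follows. The model is due to Oakes and Dasu (1990) and, in regression form, to Maguluri and Zhang (1994). Censored data were treated by Chen, Jewell, Lei and Cheng (2005) and by Chen and Cheng (2005). Our estimating functions have the form introduced by Chen and Cheng, who also proposed weights involving $e'$ to improve efficiency. They solve the equation for the baseline backward from the end of follow-up. We solve it forward from an unknown initial value.

These censored-data papers, and extensions such as Sun and Zhang (2009), assume that follow-up covers the support of $T$; see the discussion of Condition C1 in Ma, Shi and Zhou (2017). Mansourvar, Martinussen and Scheike (2015) avoid that assumption by modelling a restricted mean. Chen and Cheng (2006) give information calculations for an additive model. Zhao, Ma, Lin and Li (2020) obtain efficient estimators in a larger index model, which does not identify the length of $\theta$.

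We use the projection method of Begun, Hall, Huang and Wellner (1983) and the tail arguments of Gill (1983). Optimal combination of many estimating functions goes back to Hansen (1982) and Chamberlain (1987); for regularized weighting see Carrasco and Florens (2000).

## 2. Information bounds; the boundary condition

Let $N(t)=\Delta1\{X\le t\}$, $Y(t)=1\{X\ge t\}$ and $dM=dN-Y\lambda\,dt$. Let $y=EY$ and $\tau=\sup\{t:y(t)>0\}\le\omega$. For a function $f(t,z)$ write
$$\bar f(t)=E\{f(t,Z)\mid X\ge t\},\qquad \int f\,d\mu=\int_0^\tau \bar f\,y\,dt .$$
Put $S(t)=\exp(-\int_0^t\bar\lambda)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the true law. The definitions and Condition 1 give
$$\lambda\asymp\bar\lambda,\qquad 1/e\lesssim\bar\lambda,\qquad \lambda-\bar\lambda=(w-\bar w)/e,\qquad S\ge y,\qquad (Se)'=-S\bar w. \tag{2.1}$$
Thus $S(t)e(t)=m\exp(-\int_0^t\bar w/e)$, which tends to $0$ as $t\uparrow\tau$ if and only if $\tau=\omega$.

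Let $v=e^2\lambda$ and $\mathcal H=L_2(v\,d\mu)$, with inner product $\langle\cdot,\cdot\rangle$. The map $\xi(H)=\int H(t,Z)e(t)\,dM(t)$ is an isometry from $\mathcal H$ into $L_2(P)$. Moving $(\theta,e)$ in the direction $(b,g)$ formally produces the score $\xi(D(b,g))$, where
$$D(b,g)=(g'-\lambda g-wz^Tb)/v .$$
Let $\mathbf D=-(wz^T,w/m)^T/v$, so that $u^T\mathbf D=D(b,ae/m)$ for $u=(b,a)$. Its entries lie in $\mathcal H$, since $1/v\le\lambda/c^2$ and $\int\lambda\,d\mu\le1$.

Let $\mathcal G$ be the space of locally absolutely continuous $g$ on $[0,\tau)$ with finite norm $|g(0)|+\|D(0,g)\|$. Define
$$H_0=\frac Sy,\qquad r=\frac{S^2e^2\bar\lambda}{y},\qquad q(t)=\frac{\operatorname{Var}\{w(Z)\mid X\ge t\}}{e^2(t)\,r(t)} .$$
With $G=gS$ we have $g'-\lambda g=\{G'-(w-\bar w)G/e\}/S$. Hence
$$\|D(0,g)\|^2\asymp\int_0^\tau(G'^2/r+qG^2)\,dt,\qquad \|H_01_{(s,t]}\|^2=\int_s^tr. \tag{2.2}$$
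On $[0,\tau)$ the functions $1/r$ and $q$ are locally bounded and $r$ is locally integrable. Note that $1/S\in\mathcal G$ if and only if $\int_0^\tau q<\infty$.

Let $\mathcal G_c$ consist of those $g$ for which $gS$ is Lipschitz and vanishes near $\tau$. The next lemma is the usual boundary classification for the quadratic form (2.2).

**Lemma 2.1.** *The space $\mathcal G_c$, together with $1/S$ when $\int q<\infty$, spans a dense subspace of $\mathcal G$. If $\int r<\infty$, then $gS$ has a limit at $\tau$ for every $g\in\mathcal G$, and the closure of $\mathcal G_c$ consists of the $g$ with limit zero.*

*Proof.* Suppose first that $G$ vanishes on $[K,\tau)$. Truncating $G'$ and integrating back from $K$ gives Lipschitz approximations. So it suffices to approximate by functions vanishing near $\tau$.

If $\int r=\infty$, truncate $G$ to make it bounded, and multiply it by $\phi_l=(1-l^{-1}\int_0^\cdot r)_+$. This function vanishes near $\tau$, increases to $1$ with $l$, and satisfies $\int\phi_l'^2/r=1/l$. Dominated convergence in (2.2) shows that $\mathcal G_c$ is dense.

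If $\int r<\infty$, the Cauchy–Schwarz inequality shows that $\kappa=G(\tau-)$ exists and is a continuous functional of $g$. If $\kappa\ne0$, then $\int q<\infty$ by (2.2), and we may subtract $\kappa/S$ from $g$. If $\kappa=0$, then $\operatorname{sign}(G)(|G|-\epsilon)_+$ vanishes near $\tau$ and converges to $G$ as $\epsilon\downarrow0$. ∎

We treat two cases in parallel.

**Condition 2a.** $\theta\ne0$.

**Condition 2b.** $\tau=\omega$, and $\int_0^\tau r\,y^{-\delta}dt<\infty$ for some $\delta\in(0,1]$.

Without censoring, Condition 2b holds if $ET^\nu<\infty$ for some $\nu>2$. Indeed, then $r\,dt=-e^2dy$ and $e(t)\lesssim E(T\mid T>t)\lesssim y(t)^{-1/\nu}$.

Put $\mathcal G_a=\mathcal G$ and, under Condition 2b, $\mathcal G_b=\{g\in\mathcal G:gS\to0\text{ at }\tau\}$. For $u=(b,a)$ and $\bullet\in\{a,b\}$ define
$$u^TJ_\bullet u=\inf_{g\in\mathcal G_\bullet,\ g(0)=a}\|D(b,g)\|^2,\qquad b^T\mathcal I_\bullet b=\inf_{g\in\mathcal G_\bullet}\|D(b,g)\|^2 .$$
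These will be the information matrices for $\beta$ and for $\theta$.

Let $(K_j,z_j)$, $j\ge1$, enumerate the rational points of $(0,\infty)\times\mathbb R^d$, and put $h_j(t,z)=1\{t\le K_j,\ z\le z_j\}$. For $K_j<\tau$ define
$$\gamma_j=E\{(h_j-\bar h_j)Y\lambda\},\qquad p_j(t)=S(t)\int_t^\tau\frac{\gamma_j}{S},\qquad H_j=h_j-\bar h_j+\frac{p_j}{y}.$$
Then $E(H_jY)=p_j$ and $E(H_jY\lambda)=-p_j'$. Let also $F_t=H_01_{[0,t]}/S(t)$. For every locally absolutely continuous $g$, integration gives
$$\langle H_j,D(0,g)\rangle=-g(0)p_j(0),\qquad \langle F_t,D(b,g)\rangle=g(t)-\dot e(t)^T(b,g(0)), \tag{2.3}$$
where $\dot e(t)=S(t)^{-1}(\int_0^tS\,\overline{wz},\,1)\in\mathbb R^{d+1}$.

Let $\mathcal K_a$ be the closed span of $\{H_j:j\ge1,\ K_j<\tau\}$, and let $\mathcal K_b=\mathcal K_a+\mathbb RH_0$. Write $\Pi_\bullet$ for the projection on $\mathcal K_\bullet$. We omit the subscript when a statement applies to both cases.

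**Lemma 2.2.** *We have $\mathcal K_\bullet^\perp=\{D(0,g):g\in\mathcal G_\bullet,\ g(0)=0\}$. Consequently $J=\langle\Pi\mathbf D,\mathbf D^T\rangle$.*

*Proof.* In case a, one inclusion follows from (2.3). Conversely, let $R\perp\mathcal K_a$. Put $f=vR$, which is $\mu$-integrable on $[0,K]\times\mathcal Z$ for $K<\tau$, and let $g(t)=S(t)^{-1}\int_0^tS\bar f$. By Fubini's theorem $\int\bar fp_j\,dt=\int g\gamma_j\,dt$, so
$$0=\langle R,H_j\rangle=\int h_j\{f-\bar f+g(\lambda-\bar\lambda)\}\,d\mu .$$
The rectangles defining the $h_j$ determine measures, so the braces vanish $\mu$-a.e. Since $\bar f=g'-\bar\lambda g$, this says that $R=D(0,g)$.

Case b follows because $\langle H_0,D(0,g)\rangle=(gS)(\tau-)-g(0)$. For the formula for $J$, write $g=ae/m+g_1$ with $g_1(0)=0$. ∎

**Lemma 2.3.** *Choose $t_0>0$ with $\operatorname{Var}(Z\mid X\ge t_0)$ nonsingular. Suppose that $g'-\lambda g+f(z)=0$ $\mu$-a.e. Then $f(Z)$ is almost surely a constant multiple of $w(Z)$ given $X\ge t_0$. If $\theta\neq0$, the multiple is $g(0)/m$. Moreover, $J_a$ is nonsingular under Condition 2a, and $J_b$ under Condition 2b.*

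*Proof.* Such a $t_0$ exists because $X>0$. With $\phi=g/e$, the equation reads $e(t)\phi'(t)-w(z)\phi(t)+f(z)=0$. If $\theta=0$, then $f$ is constant. If $\theta\ne0$, then $w(Z)$ is nondegenerate given $X\ge t_0$. Subtracting the equations at two times shows that $\phi$ is constant on $[0,t_0]$, and so $f=\phi(0)w$.

If $u^TJu=0$, Lemma 2.2 gives $D(b,g)=0$ for some $g\in\mathcal G_\bullet$ with $g(0)=a$. Take $f=-wz^Tb$. Then $b=0$, and also $a=0$ if $\theta\ne0$. If $\theta=0$, then $gS$ is constant, and $g\in\mathcal G_b$ forces $a=0$. ∎

Define
$$\Phi=J^{-1}\Pi\mathbf D,\qquad \Phi_t=F_t-\Pi F_t+\{\dot e(t)+\langle F_t,\Pi\mathbf D\rangle\}^T\Phi .$$

A *path* is a family $P_s$, $s\ge0$, of laws in the model that is differentiable in quadratic mean at the true law $P_0$, with $\beta_s=\beta+s(b,a)+o(s)$ and $e_s\to e$ locally uniformly on $[0,\tau)$. The law of $(C,Z)$ may vary along it. An *a-path* is any path. A *b-path* is a path whose derivative $g$, given by part (i) below, lies in $\mathcal G_b$.

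**Theorem 2.1.** *Assume Condition 2a in case a and Condition 2b in case b.*

*(i) Along every path, $(e_s-e)/s$ converges pointwise on $[0,\tau)$ to some $g\in\mathcal G$, and the projection of the score on $\xi(\mathcal H)$ is $\xi(D(b,g))$.*

*(ii) Relative to the a-paths, respectively the b-paths, the efficient influence functions for $\beta$ and for $e(t)$, $t<\tau$, are $\xi(\Phi)$ and $\xi(\Phi_t)$. The limit law of any regular estimator of $\beta$ has $N(0,J^{-1})$ as a convolution factor. For subconvex losses, no estimator has local asymptotic minimax risk below the risk of $N(0,J^{-1})$. The corresponding bounds hold for $\theta$ jointly with finitely many values $e(t)$.*

*Proof.* (i) Let $\ell$ be the score and $\xi(R)$ its projection. Let $H$ be one of the $H_j$, $j\ge1$, or one of the $F_t$, and put
$$\varphi_s=\int H\{e_s\,dN-Y(e_s'+w_{\theta_s})\,dt\}.$$
Then $E_s\varphi_s=0$. The function $H$ vanishes near $\tau$ and has bounded variation in time, uniformly in $z$. Integration by parts therefore shows that $\varphi_s$ converges uniformly to the bounded variable $\xi(H)$. It follows that
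$$-E_0\varphi_s/s=(E_s-E_0)\varphi_s/s\to E\{\ell\,\xi(H)\}=\langle H,R\rangle .$$
The left side is $\langle H,D(b,(e_s-e)/s)\rangle+o(1)$. Taking $H=H_j$ in (2.3) gives $R-u^T\mathbf D\perp\mathcal K_a$. By Lemma 2.2, $R=D(b,g)$ with $g(0)=a$. Taking $H=F_t$ then gives $(e_s(t)-e(t))/s\to g(t)$.

(ii) By Lemma 2.2, $\Phi_t$ and the entries of $\Phi$ lie in $\mathcal T=\{D(b,g):b\in\mathbb R^d,\ g\in\mathcal G_\bullet\}$. By (2.3), their inner products with $D(b,g)\in\mathcal T$ are $g(t)$ and $(b,g(0))$. Thus they are gradients along all the relevant paths.

The convolution and minimax theorems hold when the tangent set is a convex cone and the gradient lies in its closed linear span (van der Vaart 1998, Theorems 25.20 and 25.21). By Lemma 2.1, it therefore suffices to construct a path with score $\xi(D(b,g))$ for each $b$ and each
$$g=g_c+\kappa/S,\qquad g_c\in\mathcal G_c,\quad\kappa\ge0 .$$
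Here $\kappa>0$ is needed only in case a, and only when $\int q<\infty$.

Keep the law of $(C,Z)$ fixed and let $\theta_s=\theta+sb$. If $\kappa=0$, put $e_s=e+sg$ and $\tau_s=\tau$. If $\kappa>0$, put $e_s=e+sg$ on $[0,\tau_s]$ and continue it as a constant. In that case $\tau_s=\tau$ if $P(X=\tau)>0$, and otherwise $\tau_s<\tau$ increases to $\tau$ so fast that $P(X>\tau_s)=o(s^2)$.

Choose $K<\tau$ with $g_c=0$ beyond $K$. On $[0,K]$ the ratios $g/e$ and $g'/(e'+w)$ are bounded. Beyond $K$ we have $g\ge0$ and $g'\ge0$. Hence $(\theta_s,e_s)$ is in the model for small $s$. On $[0,\tau_s]$,
$$\lambda_s-\lambda=\frac{s(g'-\lambda g)+w_{\theta_s}-w}{e+sg},\qquad e+sg\ge e/2 .$$
Put $x_s=\{(\lambda_s/\lambda)^{1/2}-1\}1_{[0,\tau_s]}$. By dominated convergence, $x_s/s\to eD(b,g)/2$ in $L_2(\lambda\,d\mu)$.

Let $\zeta_s^2$ be the density of the absolutely continuous part of $P_s$ with respect to $P_0$. On $\{X\le\tau_s\}$,
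$$\log\zeta_s=\int x_s\,dM+\int\{\log(1+x_s)-x_s\}\,dN-\tfrac12\int x_s^2Y\lambda\,dt .$$
So $(\zeta_s-1)/s\to\xi(D(b,g))/2$ in probability. Put $\sigma=\|D(b,g)\|$. The sum of $\lfloor s^{-2}\rfloor$ independent copies of $\log\zeta_s$ tends in law to $N(-\sigma^2/4,\sigma^2/4)$. Its exponential has second moment at most one, so expectations converge, and
$$2(1-E\zeta_s)/s^2\to\sigma^2/4 .$$
Now $2(1-E\zeta_s)$ is $E(\zeta_s-1)^2$ plus the singular mass of $P_s$. Fatou's lemma shows that the singular mass is $o(s^2)$ and that the $L_2$ norm of $(\zeta_s-1)/s$ converges to that of its limit. Hence the convergence holds in $L_2$, which is differentiability in quadratic mean. ∎

When $\tau=\omega$, the one-sided direction $1/S$ places a small amount of probability very far out. This is the mechanism of Bahadur and Savage (1956). Here the proportionality constraint makes the perturbation detectable, and $\int q$ measures how easily.

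**Proposition 2.1.** *Let $f=(wz^T,\lambda)^T$, and put $\alpha_0=E(Y/v)$, $\alpha_1=E(Yf/v)$ and $\alpha_2=E(Yff^T/v)$. Let $\iota$ be the last coordinate vector of $\mathbb R^{d+1}$. For $K<\tau$ the equation*
$$-Q'=\alpha_2-(\alpha_1-Q\iota)(\alpha_1-Q\iota)^T/\alpha_0,\qquad Q(K)=0,$$
*has a unique solution $Q_K$ on $[0,K]$, and $Q_K(0)\uparrow J_a$ as $K\uparrow\tau$. Under Condition 2b, $J_b-J_a$ is nonnegative definite of rank at most one, and it vanishes if $\int q=\infty$.*

*Proof.* The coefficients are integrable on $[0,K]$, so a unique solution exists near $K$. With $u(t)=(b,g(t))$, completing the square gives
$$E\{Y(g'-f^Tu)^2/v\}+(u^TQu)'=\alpha_0\{g'-(\alpha_1-Q\iota)^Tu/\alpha_0\}^2 .$$
Thus $u(t)^TQ(t)u(t)$ is the minimum of $\|D(b,g)1_{[t,K]}\|^2$ given $u(t)$. In particular $0\le Q(t)\le\int_t^K\alpha_2$, so the solution extends to $[0,K]$.

The matrix $Q_K(0)$ is $J_a$ for data further censored at $K$. By Lemma 2.2 it is the Gram matrix of the projection of $\mathbf D$ on the span of $\{H_j:K_j<K\}$, and these spans increase to a dense subspace of $\mathcal K_a$. The last assertion follows from $\mathcal K_b=\mathcal K_a+\mathbb RH_0$ and Lemma 2.1. ∎

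## 3. An efficient estimator of $\beta$

Let $\mathbb P_n$ be the empirical measure, $\hat y=\mathbb P_nY$, and $X_{(n)}=\max_iX_i$. Let $\hat h_j$, $\hat w_\theta$ and $\hat\lambda$ denote averages over the subjects at risk. Let $\hat S$ be the Kaplan–Meier estimator computed without regard to covariates. For a trial value $\beta_1=(\theta_1,m_1)$ put
$$\hat e(t;\beta_1)=\frac{m_1-\int_0^t\hat S\hat w_{\theta_1}}{\hat S(t-)},$$
$$U_j(\beta_1)=\mathbb P_n\int(h_j-\hat h_j)\{\hat e(t;\beta_1)\,dN-Yw_{\theta_1}dt\}\quad(j\ge1),$$
$$U_0(\beta_1)=m_1-\int_0^{X_{(n)}}\hat S\hat w_{\theta_1}.$$

Take integers $k=k_n\to\infty$ with $\log k=o(\log n)$, and let $\rho=1/\log k$. Define the cutoff $\chi(t)=\min\{1,(ky(t+)-1)_+\}$, and define $\hat\chi$ likewise from $\hat y$. Let $\mathbb U$ be the vector with entries $\hat\chi(K_j)U_j$, $1\le j\le k$. In case b, adjoin the entry $U_0$. Let $\tilde\beta$ minimize $|\mathbb U|$ over a fixed compact convex set $\mathcal B$ known to contain $\beta$.

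To estimate the covariance of $\mathbb U$, put
$$\hat p_j(t)=\hat S(t-)\,\mathbb P_n\int_{(t,\infty)}\frac{h_j-\hat h_j}{\hat S_-}\,dN,\qquad \hat H_j=\hat\chi(K_j)\Big(h_j-\hat h_j+\frac{\hat p_j}{\hat y}\Big),\qquad \hat H_0=\frac{\hat\chi\hat S_-}{\hat y}.$$
With the vector $\hat H$ indexed like $\mathbb U$, let
$$\hat\Sigma=\mathbb P_n\int\hat H\hat H^T\hat e(t;\tilde\beta)^2dN,\qquad \hat W=(\hat\Sigma+\rho I)^{-1}.$$
Let $\hat\Gamma$ be the Jacobian of $\mathbb U$ at $\tilde\beta$, and let $\hat J=\hat\Gamma^T\hat W\hat\Gamma$. The estimator is
$$\hat\beta=\tilde\beta-\hat J^{-1}\hat\Gamma^T\hat W\,\mathbb U(\tilde\beta).$$

**Theorem 3.1.** *Assume Condition 2a in case a and Condition 2b in case b. Then $\hat J\to_pJ$ and*
$$n^{1/2}(\hat\beta-\beta)=n^{1/2}\,\mathbb P_n\xi(\Phi)+o_p(1)\to_dN(0,J^{-1}).$$
*Thus $\hat\beta$ is regular and efficient relative to the a-paths, respectively the b-paths, and $n^{1/2}(\hat\theta-\theta)\to_dN(0,\mathcal I^{-1})$.*

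*Proof.* Write $\tilde O(a_n)$ for $O_p(k^la_n)$ with some fixed $l$. Since $k=n^{o(1)}$, we have $\tilde O(n^{-1})=o_p(n^{-1/2})$. Bounds are uniform in $j\le k$ and in $\beta_1$ over bounded sets.

*Step 1: uniform approximations.* Let $t_n=\sup\{t:y(t)\ge1/(2k)\}$. With probability tending to one, $\hat y\ge1/(4k)$ on $[0,t_n]$, and both cutoffs vanish for $t\ge t_n$. So only indices with $K_j<t_n$ matter. By Markov's inequality and (2.1),
$$t_n\le2kEX,\qquad \int_0^{t_n}dt/e\lesssim\log(2k),\qquad 1/S\le2k\ \text{ and }\ e\le2km\ \text{ on }[0,t_n].$$
Hence $e$, $1/S$, $1/y$, $\bar h_j$ and $p_j$ have supremum and total variation $k^{O(1)}$ on $[0,t_n]$.

Consider the functions $Y(t)f(Z)$ and $N(t)f(Z)$, where $f$ is $1$, $w_{\theta_1}$ or a first derivative of $w_{\theta_1}$, possibly multiplied by an orthant indicator. They form a bounded Donsker class, so their empirical means have uniform error $O_p(n^{-1/2})$. Integration by parts, with Duhamel's equation for $\hat S$, shows that
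$$\hat S,\quad \hat h_j,\quad\hat p_j,\quad\hat\chi,\quad \hat e(\cdot\,;\beta_1),\quad U_j(\beta_1)\ \ (j\ge1),$$
and the first derivatives of the last two in $\beta_1$, are within $\tilde O(n^{-1/2})$ of their population versions, uniformly on $[0,t_n]$. The second derivatives in $\beta_1$ are $\tilde O(1)$.

The population version of $\hat e(\cdot\,;\beta_1)$ is $g_1=S^{-1}(m_1-\int_0^\cdot S\bar w_{\theta_1})$, which solves $g_1'=\bar\lambda g_1-\bar w_{\theta_1}$. That of $U_j$ is
$$u_j(\beta_1)=\int(h_j-\bar h_j)(\lambda g_1-w_{\theta_1})\,d\mu=-\int h_j(g_1'-\lambda g_1+w_{\theta_1})\,d\mu. \tag{3.1}$$
By Fubini's theorem and (2.3), its gradient at $\beta$ is $(\int H_jwz\,d\mu,\ p_j(0))=-\langle H_j,\mathbf D\rangle$.

*Step 2: linearization of $U_j$ for $j\ge1$.* Let $L(t)=\int_0^t\hat S_-e\,d\mathbb P_nM/\hat y$. From $e\,dN=e\,dM+Y(e'+w)\,dt$ and $d\hat S=-\hat S_-\,d\mathbb P_nN/\hat y$ we obtain the exact identity
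$$\hat S(t)e(t)=m-\int_0^t\hat S\hat w_\theta-L(t),\qquad t\le X_{(n)}. \tag{3.2}$$
Thus $\hat e(t;\beta)-e(t)=L(t-)/\hat S(t-)$. Since $\mathbb P_n(h_j-\hat h_j)Y=0$, the term in $e'$ cancels, and
$$U_j(\beta)=\mathbb P_n\int(h_j-\hat h_j)e\,dM+\mathbb P_n\int(h_j-\hat h_j)\frac{L_-}{\hat S_-}\,(dM+Y\lambda\,dt).$$

If predictable integrands $f_j$ are uniformly $\tilde O(n^{-1/2})$, then $\mathbb P_n\int_0^tf_j\,dM=\tilde O(n^{-1})$ uniformly in $j$ and $t$. This follows from Lenglart's inequality for the sum of squares over $j$, because $\int\lambda\,d\mu\le1$. We may therefore replace $\hat h_j$ by $\bar h_j$ in the first term and discard $dM$ in the second.

By (2.1), $\mathbb P_n(h_j-\hat h_j)Y\lambda=\gamma_j+\tilde O(n^{-1/2})/e$. Up to $\tilde O(n^{-1})$, the second term is then
$$\int\frac{L\gamma_j}{S}\,dt=\int\frac{p_j}{S}\,dL=\mathbb P_n\int\frac{p_j}{y}\,e\,dM+\tilde O(n^{-1}).$$
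Consequently
$$U_j(\beta)=\mathbb P_n\xi(H_j)+\tilde O(n^{-1}). \tag{3.3}$$

*Step 3: the entry $U_0$ in case b.* We first show that $\hat S/S$ is bounded in probability on $[0,X_{(n)}]$. The process $\hat S\exp(\int_0^\cdot\hat\lambda)$, stopped at $X_{(n)}$, is a nonnegative local martingale, so its supremum is $O_p(1)$. Conditioning on the number at risk gives
$$E\big[|\hat w_\theta-\bar w|1\{\hat y>0\}\big]\lesssim\min\{ny,(ny)^{-1/2}\}.$$
Also $dt/e\lesssim\bar\lambda\,dt$, and $\bar\lambda y\,dt$ is dominated by the continuous part of $-dy$. Hence
$$E\int_0^{X_{(n)}}|\hat\lambda-\bar\lambda|\,dt\lesssim\int_0^1\min\{nx,(nx)^{-1/2}\}\frac{dx}{x}\le3,$$
which proves the claim. The ratio $y/\hat y$ is also bounded in probability on $[0,X_{(n)}]$ (Wellner 1978).

Let $V(t)=\int_t^\tau r$. Condition 2b gives $V(t)\lesssim y(t+)^\delta$. Thus $V(t_n)$ and $\|(1-\chi)H_0\|^2$ are $O(k^{-\delta})$. By the two ratio bounds, $L(X_{(n)})-L(t_n)$ has predictable variation $O_p(V(t_n)/n)$. As in Step 2,
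$$L(t_n)=\mathbb P_n\xi(H_01_{[0,t_n]})+\tilde O(n^{-1}).$$
By (2.1) and the Cauchy–Schwarz inequality,
$$S(t)e(t)=\int_t^\tau S\bar w\lesssim\int_t^\tau(r\bar\lambda y)^{1/2}\le\{V(t)\,y(t+)\}^{1/2}. \tag{3.4}$$
Finally, $ny(X_{(n)}+)=O_p(1)$, and $U_0(\beta)=(L+\hat Se)(X_{(n)})$ by (3.2). Together these give
$$U_0(\beta)=\mathbb P_n\xi(\chi H_0)+O_p(n^{-1/2}k^{-\delta/2}). \tag{3.5}$$

By (3.4) we also have $\int_{t_n}^{X_{(n)}}\hat S=O_p(k^{-1/2})$. So $U_0$ and its gradient are uniformly within $O_p(k^{-1/2})$ of $u_0(\beta_1)=m_1-\int_0^\tau S\bar w_{\theta_1}$ and its gradient. The second derivatives of $U_0$ are $O_p(1)$, and the gradient of $u_0$ at $\beta$ is $-\langle H_0,\mathbf D\rangle$.

*Step 4: the initial estimator.* Consider all $u_j$ with $K_j<\tau$, together with $u_0$ in case b. Suppose that they vanish at $\beta_1$. Then (3.1) and Lemma 2.3 give $\theta_1=\theta$, and also $m_1=m$ if $\theta\ne0$. If $\theta=0$, the equation $u_0=0$ gives $m_1=m$.

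Since $J$ is nonsingular, finitely many of the gradients at $\beta$ span $\mathbb R^{d+1}$. By compactness, there is a finite index set for which the Jacobian at $\beta$ has full column rank and $\beta$ is the only common zero in $\mathcal B$. For these indices $\hat\chi(K_j)=1$ with probability tending to one. Now
$$|\mathbb U(\tilde\beta)|\le|\mathbb U(\beta)|=\tilde O(n^{-1/2}).$$
Uniform convergence gives $\tilde\beta\to_p\beta$, and the mean value theorem then gives $\tilde\beta-\beta=\tilde O(n^{-1/2})$.

*Step 5: the weights.* Let $A$ be the linear map from Euclidean space to $\mathcal H$ whose columns are $\chi(K_j)H_j$ and, in case b, $\chi H_0$. Put $W=(A^*A+\rho I)^{-1}$ and $\Pi_n=AWA^*$. These operators are nonrandom, and
$$\|W\|\le\rho^{-1},\qquad\|AW\|\le\rho^{-1/2},\qquad\|\Pi_n\|\le1. \tag{3.6}$$

We claim that $\Pi_nf\to\Pi f$ for every $f\in\mathcal H$. The vector $x=WA^*f$ minimizes $\|f-Ax\|^2+\rho|x|^2$. Comparison with fixed finite linear combinations gives
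$$\limsup\|f-\Pi_nf\|\le\|f-\Pi f\|.$$
In case a, $\Pi_nf\in\mathcal K$. In case b, its distance from $\mathcal K$ is $O(\rho^{-1/2}k^{-\delta/2})\to0$. Pythagoras' theorem proves the claim.

*Step 6: conclusion.* Steps 1 and 4, with Chebyshev's inequality for each entry, give $\hat\Sigma=A^*A+\tilde O(n^{-1/2})$. Hence $\hat W=W+\tilde O(n^{-1/2})$. Write $\xi(A)$ for $\xi$ applied to each column. By (3.3), (3.5) and the gradient formulas,
$$\mathbb U(\beta)=\mathbb P_n\xi(A)+n^{-1/2}\eta_1+\tilde O(n^{-1}),\qquad \hat\Gamma=-A^*\mathbf D^T+\eta_2+\tilde O(n^{-1/2}). \tag{3.7}$$
Here $\eta_1$ and $\eta_2$ vanish in case a. In case b they vanish outside row $0$, where they are $O_p(k^{-\delta/2})$.

By (3.6), entry $0$ of $n^{1/2}W\mathbb P_n\xi(A)$ has variance at most $1/\rho$. Since $k^{-\delta/2}/\rho\to0$, all terms involving $\eta_1$ or $\eta_2$ are negligible, and
$$\hat J=\langle\Pi_n\mathbf D,\mathbf D^T\rangle+o_p(1),\qquad -\hat\Gamma^T\hat W\mathbb U(\beta)=\mathbb P_n\xi(\Pi_n\mathbf D)+o_p(n^{-1/2}).$$
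Taylor's theorem gives $\mathbb U(\tilde\beta)=\mathbb U(\beta)+\hat\Gamma(\tilde\beta-\beta)+\tilde O(n^{-1})$. Substituting this in the definition of $\hat\beta$ and applying Step 5 proves the expansion. Regularity follows from Theorem 2.1 and Le Cam's third lemma. ∎

## 4. Efficient estimation of $e$; convergence of the process

We correct the plug-in estimator by subtracting its regression on the estimating functions. Put
$$\hat\sigma(t)=\frac1{\hat S(t-)}\,\mathbb P_n\int_0^t\hat H\,\frac{\hat S_-}{\hat y}\,\hat e(\cdot\,;\tilde\beta)^2dN,\qquad \hat e^*(t)=\hat e(t;\hat\beta)-\hat\sigma(t)^T\hat W\,\mathbb U(\hat\beta).$$

**Theorem 4.1.** *Under the conditions of Theorem 3.1, for every $K<\tau$,*
$$\sup_{t\le K}\big|\hat e^*(t)-e(t)-\mathbb P_n\xi(\Phi_t)\big|=o_p(n^{-1/2}).$$
*The process $n^{1/2}(\hat e^*-e)$ converges weakly in $\ell^\infty[0,K]$, jointly with $n^{1/2}(\hat\theta-\theta)$, to a centered Gaussian process with the efficient covariance $\langle\Phi_s,\Phi_t\rangle$.*

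*Proof.* All bounds are uniform in $t\le K$. By (3.2) and Steps 1 and 2,
$$\hat e(t;\hat\beta)-e(t)=\mathbb P_n\xi(F_t)+\dot e(t)^T(\hat\beta-\beta)+o_p(n^{-1/2}).$$
As for $\hat\Sigma$, we have $\hat\sigma(t)=A^*F_t+\tilde O(n^{-1/2})$. Uniformity follows from the maximal inequality for a bounded function multiplied by the indicators $1\{X\le t\}$. Also
$$\mathbb U(\hat\beta)=\mathbb U(\beta)+\hat\Gamma(\hat\beta-\beta)+\tilde O(n^{-1}).$$
Using (3.6) and (3.7), we obtain
$$\hat e^*(t)-e(t)=\mathbb P_n\xi(F_t-\Pi_nF_t)+\{\dot e(t)+\langle F_t,\Pi_n\mathbf D\rangle\}^T(\hat\beta-\beta)+o_p(n^{-1/2}).$$
Step 5 gives the required expansion at each fixed $t$. The coefficient of $\hat\beta-\beta$ converges uniformly.

For tightness, note that $t\mapsto\xi(H_01_{[0,t]})$ is a difference of bounded monotone processes, so these variables form a Donsker class. For $f=H_01_{(s,t]}$ we have $|\xi(\Pi_nf)|\le k^{O(1)}\|f\|$. Hence
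$$E\{n^{1/2}\mathbb P_n\xi(\Pi_nf)\}^4\le(3+k^{O(1)}/n)\Big(\int_s^tr\Big)^2 .$$
Kolmogorov's criterion shows that $n^{1/2}\mathbb P_n\xi(\Pi_nF_t)$ is tight, and the weak convergence follows.

To make the expansion uniform, it remains to check that $n^{1/2}\mathbb P_n\xi(F_t-\Pi F_t)$ is tight. By Lemma 2.2 and (2.3), $F_t-\Pi F_t=D(0,g_t)$, where $g_t$ represents evaluation at $t$ on $\{g\in\mathcal G_\bullet:g(0)=0\}$. On each side of $t$, the function $g_t$ minimizes $\|D(0,g)\|$ given its value at $t$.

Let $g^-$ be the minimizer on $[0,K]$ with $g^-(0)=0$ and $g^-(K)=1$. Let $g^+$ be the minimizer in $\mathcal G_\bullet$ with $g^+(0)=1$. Neither has a zero in $(0,K]$. Otherwise it would vanish on one side of that point by minimality, and then everywhere by uniqueness for its linear Euler equation. The Wronskian of that equation is constant, so the usual formula for a Green function gives $g_t(s)=c_0\,g^-(s\wedge t)g^+(s\vee t)$ for a constant $c_0$. Therefore
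$$F_t-\Pi F_t=c_0\{g^+(t)D(0,g^-)1_{[0,t]}+g^-(t)D(0,g^+)1_{(t,\tau)}\}.$$
For any fixed $R\in\mathcal H$, the martingale $n^{1/2}\mathbb P_n\xi(R1_{[0,t]})$ converges to a continuous Gaussian process by the martingale central limit theorem. This gives the remaining tightness. ∎

Thus, when $\theta\ne0$, the unrestricted life expectancy $e(t)\exp(\theta^Tz)$ is efficiently estimable at every age $t<\tau$, even if most lifetimes extend far beyond $\tau$.

## 5. Weighted ratio estimators

Now let $Z\in\{0,1\}$, $C=\infty$ and $\psi=\exp\theta$. Put $y_z(t)=P(T>t,Z=z)$, with empirical version $\hat y_z$. Let $\hat e_z$ be the empirical mean residual life function of group $z$, and let $s_1,s_2,\ldots$ enumerate the nonnegative rationals. By a *weighted ratio estimator* we mean
$$\hat\psi(x)=\sum_jx_j\hat e_1(s_j)\Big/\sum_jx_j\hat e_0(s_j),$$
where finitely many of the real weights $x_j$ are nonzero.

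To choose weights from the data, take $k$ and $\rho$ as before. Put $\tilde\psi=\hat e_1(0)/\hat e_0(0)$ and $\hat\chi_j=\min\{1,(k\min_z\hat y_z(s_j)-1)_+\}$. Let $\hat\Sigma$ now be the empirical second moment matrix of the variables
$$\hat\chi_j\,\frac{(2Z-1)1\{T>s_j\}}{\hat y_Z(s_j)}\,\{\hat e_0(s_j)-\tilde\psi^{-Z}(T-s_j)\},\qquad j\le k.$$
Set $\hat x=\operatorname{diag}(\hat\chi_j)\,(\hat\Sigma+\rho I)^{-1}\,(\hat\chi_j\hat e_0(s_j))_{j\le k}$.

**Theorem 5.1.** *Suppose that $ET^\nu<\infty$ for some $\nu>2$. Consider fixed weights carried by $\{j:s_j<\tau\}$ with $\sum x_je(s_j)\ne0$. The infimum of the asymptotic variances of $n^{1/2}\{\log\hat\psi(x)-\theta\}$ over such weights is $1/\mathcal I_b$. Moreover, $\log\hat\psi(\hat x)$ is efficient relative to the b-paths. If $\int q=\infty$, it is efficient relative to all paths.*

*Proof.* Let $B_t(s,z)=(2z-1)1\{s>t\}/y_z(t)$. Direct integration gives
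$$\xi(B_t)=\frac{(2Z-1)1\{T>t\}}{y_Z(t)}\{e(t)-w(Z)(T-t)\},\qquad \langle B_t,D(1,0)\rangle=-e(t).$$
Expanding the two sample averages and using Chebyshev's inequality,
$$\hat e_1(s_j)/\psi-\hat e_0(s_j)=-\mathbb P_n\xi(B_{s_j})+\tilde O(n^{-1}), \tag{5.1}$$
uniformly over the $j\le k$ with $\min_zy_z(s_j)\ge1/(2k)$. So the asymptotic variance for fixed weights is $\|B\|^2/\langle B,D(1,0)\rangle^2$, where $B=\sum x_jB_{s_j}$.

For $R\in\mathcal H$ put
$$g_z(t)=-y_z(t)^{-1}\int_t^\tau y_z(s)\,(vR)(s,z)\,ds .$$
The integral converges because $\|1\|^2=\int r<\infty$. We have $g_z'-\lambda(\cdot,z)g_z=(vR)(\cdot,z)$ and $g_zy_z\to0$, and these two properties determine $g_z$. Also $\langle B_t,R\rangle=g_0(t)-g_1(t)$. Since $S=y_0+y_1$, it follows that $R$ is orthogonal to every $B_{s_j}$ if and only if $R=D(0,g)$ with $g\in\mathcal G_b$.

Let $\Pi'$ be the projection on the closed span of the $B_{s_j}$. Then $\mathcal I_b=\|\Pi'D(1,0)\|^2$, and the first entry of $\Phi$ is $\Pi'D(1,0)/\mathcal I_b$. The Cauchy–Schwarz inequality gives the first assertion.

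Let $A$ now have columns $\chi_jB_{s_j}$, where $\chi_j$ is the population cutoff, and define $\Pi_n$ from it as before. Step 5 gives $\Pi_nf\to\Pi'f$ for every $f$. Since $T^2$ has a moment of order greater than one, the von Bahr–Esseen (1965) inequality gives $\hat\Sigma=A^*A+\tilde O(n^{-\epsilon})$ for some $\epsilon>0$. With (5.1),
$$\frac{\hat\psi(\hat x)}{\psi}-1=\frac{\mathbb P_n\xi(\Pi_nD(1,0))+o_p(n^{-1/2})}{\langle\Pi_nD(1,0),D(1,0)\rangle+o_p(1)} .$$
This proves efficiency. If $\int q=\infty$, then $\mathcal G_a=\mathcal G_b$ by Lemma 2.1. ∎

## 6. Examples

All three examples concern complete data. In two-sample problems, $\pi_z=P(Z=z)$.

**Example 6.1** (Exponential). Take two samples with $e\equiv1$, labelled so that $\psi<1$. For constant $g$,
$$\|D(1,g)\|^2=\pi_0g^2+\pi_1(g+1)^2,$$
so $\mathcal I_b\le\pi_0\pi_1$. The logarithm of the ratio of sample means has asymptotic variance $1/(\pi_0\pi_1)$. Hence $\mathcal I_b=\pi_0\pi_1$, and $\Pi'D(1,0)$ is a multiple of $B_0$.

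Here $q(t)\asymp\exp\{(2-1/\psi)t\}$. If $\psi\ge1/2$, then $\int q=\infty$. The two bounds agree, and the ratio of means is efficient in the whole model.

If $\psi<1/2$, then $1/S\in\mathcal G$, and
$$\langle B_0,D(0,1/S)\rangle=\lim_{t\to\infty}\frac{y_1/\pi_1-y_0/\pi_0}{S}=-\frac1{\pi_0}\neq0 .$$
Therefore $\mathcal I_a<\mathcal I_b$. The ratio of means is not regular along the path with direction $(0,1/S)$, while the estimator of case a is.

**Example 6.2** (No covariate effect). Let $\theta=0$ and $ET^\nu<\infty$ for some $\nu>2$. The infimum defining $\mathcal I_b$ is attained at $g=-e\,b^TEZ$, so
$$\mathcal I_b=\operatorname{Var}(Z)\;E\{1+e'(T)\}^{-2}.$$
The efficient integrand is a linear transform of $(z-EZ)/v$, where $v=e(1+e')$. This agrees with the weight proposed by Chen and Cheng (2005).

Take two samples with $e(t)=1+\alpha t$, where $|\alpha|<1$. Then $ET=1$ and $\operatorname{Var}T=(1+\alpha)/(1-\alpha)$. The ratio of sample means, which is the exponential-likelihood estimator of Maguluri and Zhang (1994), therefore has efficiency $1-\alpha^2$.

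With nonnegative weights, $\sum x_jB_{s_j}(t,1)$ is nondecreasing in $t$. If the variances approach the bound, the normalized integrands converge in $\mathcal H$ to the efficient one, so $1/v$ must be nondecreasing. This fails for the Pareto laws $0<\alpha<1$, where negative weights are thus necessary.

**Example 6.3** (Infinite variance). Take two samples with $e(t)=1+\alpha t$, where $\alpha\ge1$ and $\psi>1$. Both groups have infinite variance. Conditions 1 and 2a hold, so Theorem 3.1 gives asymptotically normal estimators of both means at rate $n^{-1/2}$.

## 7. Further remarks

The restriction $\theta\ne0$ cannot be removed when follow-up is short. If $\theta=0$ and $\tau<\omega$, all the baselines $e+\kappa/S$ with $\kappa\ge0$, continued as constants beyond $\tau$, give the same observed law. Estimation of life expectancy from short follow-up draws on the differences between covariate groups, and so depends on the proportionality assumption.

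Two situations are not covered. One consists of the boundary points where Condition 1 fails, such as densities vanishing at the origin. The other is $\theta=0$ with $\tau=\omega$ when the integral in Condition 2b diverges for every $\delta$. Our choices of $k$ and $\rho$ are justified only asymptotically, and we have not studied them in finite samples.
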